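# A Short Proof of the Facet Bound for Forbidden-Vertices Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angulo proved that the convex hull of the binary $n$-cube with $k$ vertices deleted, where $1\le k<2^n$, has at most $2n+k2^{k^2-1}$ facets. We give a short combinatorial proof with the smaller additive term $k2^{(k-1)^2}$. The proof identifies each facet by its vertex set, uses no linear algebra, and does not require the hull to be full-dimensional. A refinement gives the additive term $(2k^2)^k$. We also show by an explicit example that, for $m\ge4$ and $n\ge 2m$, deleting $2m^2+1$ vertices can create at least $2^m$ new facets.

## 1 Introduction

Decomposition methods for binary optimization often discard assignments one at a time. After $k$ such steps, the tightest convex relaxation is the hull of the cube vertices that remain. The question is how many facets this hull can have beyond the $2n$ of the cube.

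Angulo, Ahmed, Dey, and Kaibel [2] give an extended formulation of size $O(nk)$. They also show that one additional inequality per deleted vertex suffices when no two deleted vertices are adjacent. The graph induced by the deleted vertices is used in [5] to bound the Chvátal rank, and in [3] to bound the size of facet coefficients as well.

The closest work is that of Angulo [1]. Its main facet bound [1, Theorem 3] states that the number of facets is at most

$$2n+k\sum_{q=0}^{k-1}\binom{k-1}{q}2^{q(q+1)}\;\le\;2n+k2^{k^2-1}. \tag{1}$$

The proof there first derives a normal form for the inequality of a facet. It then shows that the undetermined coefficients solve an invertible binary linear system, and counts such systems. Both steps assume full dimension, so a separate argument covers $k\ge2^{n-1}$.

We count vertex sets instead of inequalities. A linear function that exposes a new facet attains its minimum over the cube on a set $M$ of deleted vertices. All remaining neighbors of $M$ lie on the facet, and every other vertex of the facet is adjacent to two deleted vertices. Two vertices of the cube have at most two common neighbors, so the number of possibilities depends only on $k$.

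The idea of looking from a most violated vertex comes from [1, Lemma 1]. Our statement about the neighbors of $M$ is a geometric counterpart of the unit coefficients found there. The encoding by vertex sets is what replaces the normal form, the linear systems, and the case distinction.

### 1.1 Notation and definitions

We follow the notation of [1]. Throughout, $X\subseteq\{0,1\}^n$ is a set of $k$ *forbidden* vertices with $1\le k<2^n$. The other vertices of the cube are *feasible*, and

$$P_n(X):=\operatorname{conv}(\{0,1\}^n\setminus X).$$

Two cube vertices are *neighbors* if they differ in exactly one coordinate. The *weight* of a vertex is its number of ones, $e^i$ is the $i$th unit vector, and $[n]:=\{1,\dots,n\}$.

A *facet* of a polytope is a nonempty proper face that is maximal under inclusion. A *side* of the cube is one of the $2n$ sets $\{x\in[0,1]^n:x_i=b\}$ with $i\in[n]$ and $b\in\{0,1\}$. A facet of $P_n(X)$ is a *cube facet* if it is the intersection of $P_n(X)$ with a side, and a *non-cube facet* otherwise.

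The number of facets of a polytope $P$ is $f(P)$, and its linear extension complexity is $\operatorname{xc}(P)$. The maxima of $f(P_n(X))$ and $\operatorname{xc}(P_n(X))$ over sets $X$ with at most $k$ elements are $F(n,k)$ and $\operatorname{XC}(n,k)$.

### 1.2 Contributions and organization

Table 1 compares our bounds with those of [1].

1. **Facets:** Lemma 1 and Theorem 2 form a complete proof of (1), with a smaller additive term, for all $1\le k<2^n$. We recover $F(n,k)=2n+O_k(1)$ for fixed $k$. For polynomial $k$, an explicit example strengthens the superpolynomial lower bound of [1, Theorem 7].

2. **Extension complexity:** For fixed $k$, we recover $\operatorname{XC}(n,k)=2n+O_k(1)$, as in [1, Theorem 12].

Table 1: Facet bounds in [1] and in this paper.

| Regime | Bound in [1] | This paper |
|---|---|---|
| Upper bound, $1\le k<2^n$ | (1) | $2n+\min\{k2^{(k-1)^2},\,(2k^2)^k\}$ |
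| Lower bound, $k=\lfloor n^\rho\rfloor$, fixed $\rho>0$, large $n$ | $n^{\Omega_\rho(\log\log n)}$ | $2^{\Omega(n^{\min\{1,\rho/2\}})}$ |

Section 2 contains the facet bounds, Section 3 treats extension complexity, and Section 4 concludes. The remaining results of [1], including those on no-good relaxations, are not revisited.

## 2 Facet bounds

We begin with the proof of (1) and then turn to lower bounds. No earlier result on forbidden vertices is used in this section.

### 2.1 Fixed number of forbidden vertices

The following lemma describes the vertices of a non-cube facet.

**Lemma 1.** *Let $G$ be a non-cube facet of $P:=P_n(X)$. Choose $c\in\mathbb R^n$ such that $G$ is the set of minimizers of $c^\top x$ over $P$, and let $M$ be the set of minimizers of $c^\top x$ over $\{0,1\}^n$. Then:*

1. *$M\subseteq X$.*
2. *Every feasible vertex with a neighbor in $M$ belongs to $G$.*
3. *Every other vertex of $G$ has at least two neighbors in $X\setminus M$.*

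*Proof.* Note first that

$$\text{every side that contains } G \text{ contains } P. \tag{2}$$

Otherwise the side would meet $P$ in a proper face containing $G$. This face would equal $G$ by maximality, making $G$ a cube facet.

(1.) If $M$ contained a feasible vertex, then $G=P\cap\operatorname{conv}(M)$. The face $\operatorname{conv}(M)$ of the cube is an intersection of sides, each of which contains $G$. Then (2) gives $G=P$, a contradiction.

(2.) Let $u$ be feasible and differ from $v\in M$ only in coordinate $i$. The side $x_i=v_i$ misses $u$, so by (2) it misses some vertex $w$ of $G$. Thus $w_i=u_i$. For $j\ne i$ we have $c_ju_j=c_jv_j\le c_jw_j$, because $v$ minimizes each term of $c^\top x$. Hence $c^\top u\le c^\top w$, and $u\in G$.

(3.) Let $u$ be a vertex of $G$ with no neighbor in $M$. By part 1, $u\notin M$. Therefore $u$ fails to minimize at least two of the terms $c_jx_j$. Flipping either of these coordinates gives a neighbor of strictly smaller cost. Both neighbors are forbidden, since $u$ is optimal over $P$, and neither is in $M$. □

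**Theorem 2.** *For every $X\subseteq\{0,1\}^n$ with $1\le k=|X|<2^n$,*

$$f(P_n(X))\;\le\;2n+(2^k-1)\,2^{(k-1)(k-2)}\;\le\;2n+k2^{(k-1)^2}.$$

*Proof.* For nonempty $M\subseteq X$, let $W_M$ be the set of cube vertices with at least two neighbors in $X\setminus M$. Two distinct cube vertices have at most two common neighbors, so

$$|W_M|\le2\binom{k-1}{2}=(k-1)(k-2).$$

By Lemma 1, the vertex set of a non-cube facet consists of all feasible neighbors of some nonempty $M\subseteq X$, together with a subset of $W_M$. There are $2^k-1\le k2^{k-1}$ choices for $M$, and at most $2^{(k-1)(k-2)}$ choices for the subset. Adding at most $2n$ cube facets gives the result. □

Theorem 2 implies both inequalities for the facet count in (1), since the term $q=k-1$ alone contributes $k2^{k(k-1)}\ge k2^{(k-1)^2}$ there. This completes the proof of the main bound.

A dimension count lowers the exponent from order $k^2$ to order $k\log k$.

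**Corollary 3.** *For $1\le k=|X|<2^n$, we have $f(P_n(X))\le2n+(2k^2)^k$.*

*Proof.* Let $G$ and $M$ be as in Lemma 1, and fix $v\in M$. At least $n-k+1$ neighbors of $v$ are feasible. They are affinely independent and belong to $G$. Since $\dim G\le n-1$, at most $k-1$ further vertices of $G$ complete them to an affine basis of $\operatorname{aff}(G)$. Each added vertex is a neighbor of $M$ or lies in $W_M$.

Hence $G=P_n(X)\cap\operatorname{aff}(G)$ is determined by $M$ and a subset of $W_M$ of size at most $k-1$. For each of the fewer than $2^k$ sets $M$, the number of such subsets is at most $(|W_M|+1)^{k-1}\le k^{2k}$. □

For completeness, we include the lower bound of [1, Theorem 4], using a minor variant of the example given there.

**Proposition 4.** *If $n\ge\max\{k,4\}$, then $F(n,k)\ge2n+k$. Consequently, $F(n,k)=2n+O_k(1)$ for fixed $k$.*

*Proof.* Take $X=\{e^1,\dots,e^k\}$. The all-ones vector and its neighbors are feasible, so $P_n(X)$ is full-dimensional. Each side contains a vertex of weight at least $n-1$ and $n-1$ of its neighbors. These $n$ points are affinely independent, and they are feasible because their weights are at least $n-2$. Thus all $2n$ sides give facets.

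For $i\in[k]$, the no-good inequality $(1-x_i)+\sum_{j\ne i}x_j\ge1$ is valid. It is tight at the $n$ neighbors of $e^i$, which are feasible and affinely independent. This gives $k$ further facets. The last statement follows from Theorem 2. □

### 2.2 Polynomially many forbidden vertices

The superpolynomial lower bound of [1, Theorem 7] places a 0/1 polytope with many facets, supplied by [8], in a face of dimension $O(\log n)$. An elementary construction of such polytopes is now available [4]. By the factorial upper bound of [7], however, a face of that dimension has only $n^{O(\log\log n)}$ facets.

A direct example gives more. Its inequalities are of a type that appears in [3, Theorem 12], and they are related to the tulip inequalities of [5].

**Theorem 5.** *Let $m\ge4$ and $n\ge2m$. There is a set $X\subseteq\{0,1\}^n$ with $|X|=2m^2+1$ and*

$$f(P_n(X))\ge2n+2^m.$$

*In particular, $F(n,\lfloor n^\rho\rfloor)\ge2^{\Omega(n^{\min\{1,\rho/2\}})}$ for every fixed $\rho>0$ and all sufficiently large $n$.*

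*Proof.* Let $p^j:=e^{2j-1}+e^{2j}$ for $j\in[m]$. Forbid all vertices of weight at most two with support in $[2m]$, except $p^1,\dots,p^m$. Then

$$|X|=1+2m+\binom{2m}{2}-m=2m^2+1.$$

All vertices of weight at least $n-2$ are feasible. As in Proposition 4, $P_n(X)$ is therefore full-dimensional and has $2n$ cube facets.

Let $T\subseteq[2m]$ contain exactly one element of each pair $\{2j-1,2j\}$, and consider

$$\sum_{i\in T}x_i+2\sum_{i\in[2m]\setminus T}x_i+3\sum_{i>2m}x_i\ge3. \tag{3}$$

A feasible vertex has a one outside $[2m]$, has weight at least three, or equals some $p^j$. In each case it satisfies (3).

Equality holds at the incidence vectors of the three-element subsets of $T$, at each $p^j$, and at each $e^i$ with $i>2m$. All these vertices are feasible. Since $|T|\ge4$, every $e^i-e^j$ with distinct $i,j\in T$ is a difference of two vectors of the first kind, so these vectors span $\mathbb R^T$. The other two kinds supply the remaining coordinates. Thus (3) is tight at $n$ linearly independent feasible vertices and defines a facet. The $2^m$ choices of $T$ give distinct non-cube facets.

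For the last statement, take $m=\lfloor\frac12n^{\min\{1,\rho/2\}}\rfloor$. For large $n$ we have $m\ge4$, $2m\le n$, and $2m^2+1\le n^\rho$. □

## 3 Extension-complexity bounds

Theorem 2 also yields the fixed-$k$ extension-complexity bound. The lower-bound argument below is that of [1, Theorem 12]. It uses two facts from [6, Remark 2.7 and Proposition 5.9]: every face $G$ of a polytope $P$ satisfies $\operatorname{xc}(G)\le\operatorname{xc}(P)$, and $\operatorname{xc}([0,1]^d)=2d$.

**Corollary 6.** *Let $1\le k=|X|<2^n$ and $t:=\lceil\log_2(k+1)\rceil$. Then*

$$2(n-t)\le\operatorname{xc}(P_n(X))\le2n+k2^{(k-1)^2}.$$

*Hence $\operatorname{XC}(n,k)=2n+O_k(1)$ for fixed $k$.*

*Proof.* The upper bound follows from $\operatorname{xc}(P)\le f(P)$ and Theorem 2. Since $t\le n$ and $2^t>k$, some assignment of the first $t$ coordinates occurs in no forbidden vertex. Fixing this assignment gives a face of $P_n(X)$ that is a cube of dimension $n-t$. The two cited facts give the lower bound. □

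## 4 Concluding remarks

The facet bound comes from a local property of the cube graph. Once $M$ is known, the only vertices whose membership in the facet is undecided are common neighbors of two forbidden vertices. These choices can matter, as all $2^m$ facets in (3) have the same set $M=\{0\}$.

For large $k$ and $n\ge\sqrt{2k}$, with $k<2^n$, Corollary 3 and Theorem 5 give

$$2^{\Omega(\sqrt k)}\le F(n,k)-2n\le2^{O(k\log k)}.$$

In particular, the additive term in (1) cannot be replaced by a polynomial in $k$. The counts above were chosen for brevity, and we do not claim that either exponent is optimal.
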